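# GLOBAL IMPLICIT BIAS OF PER-HEAD MUON IN NARROW ATTENTION HEADS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attention head of width $h$ expresses only products $W=KQ^\top$ of rank at most $h$, so its max-margin problem is nonconvex. Recent work identified a Ky Fan norm relaxation of this problem as the candidate implicit bias of per-head Muon, and proved convergence to it locally or under a condition on the whole trajectory. We determine when this bias holds globally. With momentum, suitable weight decay, and small Gaussian gradient noise, per-head Muon comes within $2(\log M/h)^{1/3}+\epsilon$ of the Ky Fan margin in expectation after polynomially many steps. This holds from every initialization in the weight-decay ball and for every family of $M$ normalized token comparisons, and the error does not depend on the embedding dimension. The proof rests on an inequality for local maxima of narrow factorizations, which also applies to each head of a smooth deep network. The exponent $1/3$ is optimal, and arbitrarily bad attractors appear once the logit scale far exceeds $h$. Without weight decay the global statement is false: the factorwise polar flow can retain an arbitrarily small fraction of the optimal margin even when the relaxation is tight.

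## 1 INTRODUCTION

Muon (Jordan et al., 2024) orthogonalizes the update of each weight matrix. Applied separately to the key and query factors $K,Q\in\mathbb R^{d\times h}$ of each head, it is called *per-head Muon*. Anonymous (2026) asked which product $W=KQ^\top$ this rule selects. That work observed that the convex hull of the normalized products is
$$\mathcal C_h=\{W:\|W\|_{\rm op}\le1,\ \|W\|_*\le h\},$$
whose support function is the Ky Fan $h$-norm. It then showed that an idealization, the *factorwise polar flow*, attains the best margin $\gamma_h$ over $\mathcal C_h$ in two situations. Either a coercivity integral diverges along the trajectory, or the trajectory starts near an optimizer whose dual certificate has a spectral gap.

Neither condition covers general data and an uninformed initialization. Both also force the relaxation to be tight. The difficulty is that heads are narrow. The width $h$ is much smaller than both the embedding dimension and the number of constraints, so the usual overparameterization arguments do not apply.

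We show that the relevant comparison is between $h$ and the *logit scale* $\Lambda$, which weight decay keeps finite. At a stationary point, the head occupies at most $h$ singular directions of its gradient. If it misses a better direction, it can rotate any weaker latent direction toward that one. Only the curvature of the loss can block such a rotation. The rotations draw on a common curvature budget, the trace of the Hessian, and for attention this trace is at most $\Lambda$ in every dimension. When $\Lambda\ll h$, too few rotations can be blocked for the head to lose much margin.

**Contributions.**

- **Local maxima.** Every local maximum of a smooth objective over width-$h$ factors is nearly stationary over $\mathcal C_h$, with an explicit error of order $h^{-1/2}$ (Theorem 4.1).
- **Global dynamics.** Discrete per-head Muon with momentum, weight decay, and gradient noise satisfies this bound at most iterations, for every head of a smooth network (Theorem 5.1). For one attention head, its last iterate nearly attains $\gamma_h$ (Theorem 5.2). No separability, genericity, spectral gap, or tightness is assumed.
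- **Large logit scales.** Both error terms in the margin bound are necessary, and the guarantee breaks down at $\Lambda\asymp h$ (Theorem 6.1). The polar flow, for which $\Lambda\to\infty$, can fail from almost every small initialization with zero keys (Theorem 6.2).

## 2 Related work

**Implicit bias of spectral updates.** Optimal spectral margins are known for unfactorized classifiers (Fan et al., 2025) and have been studied for a single attention matrix (Wu et al., 2026). For homogeneous networks, the available conclusions are KKT conditions (Tsilivis et al., 2026; Gronich & Vardi, 2026). Anonymous (2026), the closest work, shows that factorized KKT points can be arbitrarily poor. Its examples are saddles, whereas ours are attractors. We take from it the margin problem and the polar flow; its comparison matrices go back to Ataee Tarzanagh et al. (2023). Kang et al. (2026) prove almost-everywhere global convergence of bounded trajectories of a damped spectral flow, for squared-loss matrix factorization.

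**Low-rank landscapes.** Exact Burer–Monteiro guarantees require a rank of order the square root of the number of constraints (Boumal et al., 2020). Other results assume restricted strong convexity (Ha et al., 2020), or an eigengap and a nearby initialization (Garber & Fisher, 2022). Our inequality is closest in spirit to that of Mei et al. (2017), who bound the suboptimality of local maxima of the rank-constrained MaxCut relaxation. We borrow their idea of summing the second-order condition over many directions. Their objective is linear, and their rank is a free algorithmic parameter. Here the objective is nonlinear, and the relaxation itself grows with $h$.

**Weight decay, noise, and saddles.** Chen et al. (2025) interpret Muon with weight decay through a convex conjugate, and Xie (2026) studies Gaussian smoothing of the polar map. We use both viewpoints. Saddle avoidance is classical for noisy and randomly initialized gradient methods (Ge et al., 2015; Lee et al., 2019). We treat momentum by the Poisson-equation method (Benveniste et al., 1990), and we reshape a Lyapunov function near saddles in the manner of Menz & Schlichting (2014).

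## 3 Problem Setting

**Notation.** The Ky Fan norm $\|Z\|_{(h)}=\max_{W\in\mathcal C_h}\langle Z,W\rangle$ is the sum of the $h$ largest singular values. Unmarked norms are Euclidean or Frobenius. We write $|Y|=(Y^\top Y)^{1/2}$, and $\mathcal H[E]$ for the value of a quadratic form.

**Model.** The parameter $x$ is a tuple of matrix blocks with $D$ entries in total. Each block has at least three rows or three columns. Let $\mathcal B$ be the set where every block has operator norm at most one. Training maximizes $f(x)$, the negative loss. A *head* is a pair of blocks $K,Q\in\mathbb R^{d\times h}$ such that $f(x)=F(KQ^\top,\vartheta)$, where $\vartheta$ collects the other blocks. For a head, define
$$Z=\nabla_WF,\qquad \mathcal H=(-\nabla_W^2F)_+,\qquad B=\operatorname{tr}\mathcal H,\qquad \psi_B(z)=\big(z-\sqrt{Bz/h}\big)_+ .$$
The function $\psi_B(z)$ is nondecreasing and 1-Lipschitz in $z\ge0$, and nonincreasing in $B$.

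**Assumption 3.1** (Smooth model, narrow heads)**.** The function $f$ and its derivatives through order five are continuous and bounded by $\Gamma\ge1$ on $\mathcal B$. Each head has $d\ge3h$, and the first two $W$-derivatives of $F$ are continuous and bounded by $\Gamma$.

**Attention and margins.** Consider one head with fixed tokens and attention logits $\Lambda x_k^\top Wx_r$. Each query $r$ has a target key $k^\star$, and each competitor $k$ gives a comparison $(x_{k^\star}-x_k)x_r^\top$. List the comparisons as $\Delta_1,\dots,\Delta_M$ and normalize so that $\|\Delta_j\|\le1$. Put
$$m(W)=\min_j\langle W,\Delta_j\rangle,\qquad \gamma_h=\max_{\mathcal C_h}m,\qquad F_\Lambda(W)=-\frac1\Lambda\log\frac1M\sum_je^{-\Lambda\langle W,\Delta_j\rangle}.$$
If $\alpha_r^\star$ is the softmax probability of the target, the last sum equals $\sum_r(1/\alpha_r^\star-1)$. Thus $F_\Lambda$ is an exact softmax-attention objective. Every rank-one family is realized by queries that see two keys each. Rank-one comparisons have $\gamma_h\le1$. Padding tokens with zeros gives $d\ge3h$ without changing $\gamma_h$.

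The gradient of $F_\Lambda$ is the mean of the $\Delta_j$ under Gibbs weights $p$, and its negative Hessian is $\Lambda$ times their covariance. Also, $\Lambda(F_\Lambda-\langle Z,W\rangle)$ is the relative entropy of $p$ from the uniform weights. Hence
$$\|Z\|_{(h)}\ge\gamma_h,\qquad B\le\Lambda,\qquad m(W)\le\langle Z,W\rangle\le F_\Lambda(W)\le m(W)+\frac{\log M}\Lambda. \tag{3.1}$$

**Update rule.** Starting from $x_0\in\mathcal B$ and $Y_0=0$, per-head Muon iterates
$$Y_{n+1}=\beta Y_n+(1-\beta)\big(\nabla f(x_n)+\varsigma\,\Xi_{n+1}\big),\qquad x_{n+1}=(1-\eta)x_n+\eta\operatorname{polar}(Y_{n+1}). \tag{3.2}$$
The polar factor is exact and blockwise. The $\Xi_n$ are independent standard Gaussians, $\beta\in[0,1)$, and $\eta,\varsigma\in(0,1]$. This is Muon with decoupled weight decay $\lambda$ and learning rate $\eta/\lambda$, written for $\lambda$ times the raw weights. At unit temperature, $\Lambda=\lambda^{-2}$.

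## 4 Local maxima of a narrow head

The quantity $\|Z\|_{(h)}-\langle Z,W\rangle$ is the largest first-order gain available in $\mathcal C_h$. For concave $F$, it bounds $\max_{\mathcal C_h}F-F(W)$.

**Theorem 4.1** (Local maxima)**.** *Let $F$ be $C^2$ and $1\le h\le d$. Every local maximizer of $F(KQ^\top)$ over $\|K\|_{\rm op},\|Q\|_{\rm op}\le1$ satisfies*
$$\|Z\|_{(h)}-\langle Z,W\rangle\le\sqrt{\frac{B\,\|Z\|_{(h)}}h}.$$

The theorem follows from an algebraic statement that we also use for the dynamics. It allows rank-deficient factors.

**Lemma 4.2** (Exchange inequality)**.** *Let $K,Q\in\mathbb R^{d\times h}$ be contractions and let $\mathcal H\succeq0$ have trace $B$. Suppose that $P_K,P_Q\succeq0$ satisfy*
$$ZQ=KP_K,\qquad Z^\top K=QP_Q, \tag{4.1}$$
*and set $P=(P_K+P_Q)/2$. Suppose also that, for some $\epsilon\ge0$ and all unit $u\in\ker K^\top$, $v\in\ker Q^\top$, $o\in\mathbb R^h$,*
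$$2u^\top Zv-2o^\top Po\le\mathcal H\big[u(Qo)^\top+Kov^\top\big]+2\epsilon. \tag{4.2}$$
*Then $\operatorname{tr}P\ge\psi_{B+dh\epsilon}(\|Z\|_{(h)})$.*

**Proof sketch.** Let $\nu_i$ be the singular values of $Z$ missed by the head, and $\mu_j$ the eigenvalues of $P$. Summing (4.2) gives $\sum_{i,j}(\nu_i-\mu_j)_+\le B+dh\epsilon$. Each profitable exchange is counted many times in this sum, and a level-set count makes this precise (Appendix A).

## 5 Global guarantees with weight decay

**Theorem 5.1** (Every head of a smooth model)**.** *There is a universal polynomial $\mathsf P$ with the following property. Suppose Assumption 3.1 holds, $\epsilon\in(0,1)$, and*
$$1/\eta\ge\mathsf P\big(D,\Gamma,1/\varsigma,1/(1-\beta),1/\epsilon\big).$$
*Fix any $x_0\in\mathcal B$, and draw $n$ uniformly from any interval of at least $\epsilon\eta^{-2}$ iterations of (3.2). With probability at least $1-\epsilon$, every head satisfies*
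$$\langle Z_n,W_n\rangle\ge\psi_{B_n}\big(\|Z_n\|_{(h)}\big)-12\varsigma h\sqrt d-\epsilon .$$

All blocks are trained here, so the representations and values may change and the heads may interact. Suppose the loss is a function $\varphi$ of a head's logits, with tokens of norm at most one. Then $\|Z\|_{(h)}\le\Lambda\sum_j|\partial_j\varphi|$ and $B\le\Lambda^2\sum_{j,k}|\partial_j\partial_k\varphi|$. Neither bound involves $d$.

For concave objectives, the conclusion is global.

**Theorem 5.2** (Global Ky Fan margin)**.** *Let $f(K,Q)=F_\Lambda(KQ^\top)$ for any normalized comparison family, with $\Lambda\ge1$ and $d\ge3h$. Let $1/\eta$ exceed a universal polynomial in $d,\Lambda,1/\varsigma,1/(1-\beta),1/\epsilon$. For every $x_0\in\mathcal B$ and every $n\ge\eta^{-2}$,*
$$\mathbb E\,m(W_n)\ \ge\ \gamma_h-\sqrt{\frac{\Lambda\gamma_h}h}-\frac{\log M}\Lambda-14\varsigma h\sqrt d-\epsilon .$$
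*In particular, for $M\ge3$ attention comparisons, take $\Lambda=(h\log^2M)^{1/3}$ and $\varsigma\le\epsilon/(14h\sqrt d)$. Then*
$$0\le\mathbb E\big[\gamma_h-m(W_n)\big]\le2\Big(\frac{\log M}h\Big)^{1/3}+2\epsilon .$$

The benchmark $\gamma_h$ is at least the best margin of any normalized width-$h$ head. The choice of weight decay uses only $h$ and $M$.

Theorem 5.1 also covers the average cross-entropy $L$, the mean of $-\log\alpha_r^\star$. This loss is convex in $W$, and $1-\alpha\le-\log\alpha$ gives $\|Z\|_{(h)}\le\Lambda L$ and $B\le\Lambda^2L$. Therefore most iterates satisfy
$$\big(1-\sqrt{\Lambda^3/h}\big)L(W_n)\le\min_{\mathcal C_h}L+12\varsigma h\sqrt d+\epsilon .$$

If no rate is required, damping and a random initialization can replace the noise.

**Proposition 5.3** (Deterministic flow)**.** *Suppose Assumption 3.1 holds and $f$ is analytic near $\mathcal B$. Let $\mathcal T(G)=G(G^\top G+\delta^2I)^{-1/2}$ blockwise, with $\delta>0$. For almost every $x(0)\in\mathcal B$, the solution of $x'=\mathcal T(\nabla f(x))-x$ converges, and each head of the limit satisfies $\langle Z,W\rangle\ge\psi_B(\|Z\|_{(h)})-\delta h$.*

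**Proof sketch.** Averaging over the noise turns (3.2) into a preconditioned gradient flow for $\Phi=f-R$, where $R$ is a small spectral regularizer. Near an approximate second-order stationary point of $\Phi$, we construct an exact solution of (4.1) and apply Lemma 4.2 (Appendix B). We then build a bounded Lyapunov function with large positive curvature in the unstable directions. Its expected increments limit the time spent away from such points (Appendix C).

## 6 Large logit scales: traps and failure of the polar flow

Call a compact set $\mathcal A\subset\mathcal B$ a *trap* if $f$ is constant on $\mathcal A$ and strictly smaller on the rest of a relative neighborhood.

**Theorem 6.1** (Sharpness)**.** *Let $d\ge3h$ and $f=F_\Lambda(KQ^\top)$. Each of the following holds for some normalized rank-one family with $\gamma_h\ge1/8$ and a tight relaxation.*

(i) *If $\Lambda\ge9$, there is a trap with margin at most $\gamma_h-\frac1{96}\min\{1,\sqrt{\Lambda/h}\}$, and $M=O(h^2)$.*

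(ii) *If $\Lambda>3h$, there is a trap with margin $(3h/\Lambda)\gamma_h$, and $M=O(h^2)$.*

(iii) *For any $\Lambda>0$ and $M\ge4$, there is a trap with margin at most $\gamma_h-\min\{\frac14,\frac1{2\Lambda}\log\frac{M-1}2\}$.*

*Moreover, fix a neighborhood of a trap and a sufficiently small $\varsigma$. From a nonempty open set of initializations and for every $q>0$, the iterates (3.2) stay in that neighborhood for $\eta^{-q}$ steps with probability tending to one as $\eta\to0$.*

Suppose $h^2\lesssim M\le e^h$. For every $\Lambda$, part (i) or (iii) gives a deficit $\Omega((\log M/h)^{1/3})$ with at most $M$ comparisons. Thus no data-independent choice of weight decay improves the order of the error in Theorem 5.2.

Now remove weight decay, momentum, and noise. The factorwise polar flow of Anonymous (2026), started from raw factors $(0,\alpha Q_0)$ with $\|Q_0\|_{\rm op}\le1$, has the normalized form
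$$K'\in\partial\|\cdot\|_*(ZQ)-K,\qquad Q'\in\partial\|\cdot\|_*(Z^\top K)-Q,\qquad Z=\nabla F_{\Lambda(t)}(KQ^\top), \tag{6.1}$$
where $\Lambda(t)=\alpha^2e^{2t}$ and $(K,Q)(0)=(0,Q_0)$.

**Theorem 6.2** (Failure without weight decay)**.** *For every $h\ge1$, $d\ge2h$, and $\theta\in(0,1)$, there are $O(h^2)$ normalized rank-one comparisons with the following properties.*

(a) *The optimum $\gamma_h=1/8$ is attained at rank $h$. It has a dual certificate $\Delta^\star\in\operatorname{conv}\{\Delta_j\}$ with $\|\Delta^\star\|_{(h)}=\gamma_h$ and $\sigma_h(\Delta^\star)>\sigma_{h+1}(\Delta^\star)$.*

(b) *If the first $h$ rows of $Q_0$ are linearly independent, then for all sufficiently small $\alpha$, every solution of (6.1) satisfies*
$$\limsup_{t\to\infty}m\big(W(t)/\|W(t)\|_{\rm op}\big)\le2\theta\gamma_h .$$

Part (a) is the max-margin certificate in the local theory of Anonymous (2026), so that certificate does not imply global convergence. On the same data, Theorem 5.2 gives margin $1/8-o(1)$ as $h\to\infty$.

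**Proof sketch.** Applying random signs to one comparison preserves its value at diagonal matrices and creates curvature in the off-diagonal directions. We place this curvature on the profitable rotations (Appendix D). For Theorem 6.2, a second group of comparisons draws the early trajectory toward a trap. The logit scale then becomes large before the trajectory can leave (Appendix E).

## 7 Scope and limitations

The margin bound is informative when $h\gamma_h^2\gg\log M$. The number of iterations depends polynomially on $d$, and we have not optimized its degree. Theorems 5.1 and 5.2 assume isotropic Gaussian noise and exact orthogonalization. They do not cover general minibatch noise, Newton–Schulz iterations, or rotary encodings. For a deep network, Theorem 5.1 gives approximate stationarity of each head over $\mathcal C_h$, which does not imply global optimality of the network.

# Supplementary Material

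**Conventions.** In Appendices B and C, $C$ denotes a quantity bounded by a universal polynomial in $D,\Gamma,1/\varsigma,1/(1-\beta)$, and $c$ denotes the reciprocal of such a quantity. Both may change from line to line. We set $\delta=\varsigma\sqrt{(1-\beta)/(1+\beta)}\le\varsigma$.

## A Proof of Lemma 4.2 and Theorem 4.1

*Proof of Lemma 4.2.* By (4.1), $Z$ is the direct sum of a map $\operatorname{range}Q\to\operatorname{range}K$ and a map $\ker Q^\top\to\ker K^\top$. Let $(\nu_i,u_i,v_i)$ be the singular triples of the second map with $\nu_i>0$. Let $\mu_1\ge\dots\ge\mu_h$ be the eigenvalues of $P$, with orthonormal eigenvectors $o_j$.

**The occupied block.** We have $ZZ^\top K=KP_KP_Q$. Hence the eigenvalues of $ZZ^\top$ on $\operatorname{range}K$ form a sub-multiset of the eigenvalues of $P_KP_Q$. The inequality $2\sigma_j(X^\top Y)\le\sigma_j(XX^\top+YY^\top)$ of Bhatia & Kittaneh (1990) gives $\sigma_j(P_K^{1/2}P_Q^{1/2})\le\mu_j$. So the $j$th singular value of the first map is at most $\mu_j$. If $N$ is the sum of the $h$ largest numbers among all $\mu_j$ and $\nu_i$, then $\|Z\|_{(h)}\le N$.

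**The curvature budget.** Put $E_{ij}=u_i(Qo_j)^\top+Ko_jv_i^\top$, and let $\Pi_K,\Pi_Q$ project onto the two ranges. For every matrix $X$,
$$\sum_{i,j}\langle X,E_{ij}\rangle^2\le2\|(I-\Pi_K)X\Pi_Q\|^2+2\|\Pi_KX(I-\Pi_Q)\|^2\le2\|X\|^2 .$$
Applying this to an eigenbasis of $\mathcal H$ gives $\sum_{i,j}\mathcal H[E_{ij}]\le2B$. By (4.2),
$$\sum_{i,j}(\nu_i-\mu_j)_+\le B':=B+dh\epsilon .$$

**Counting exchanges.** For $t\ge0$, let $a(t)=\#\{i:\nu_i>t\}$, $b(t)=\#\{j:\mu_j\le t\}$, and $k=\min\{a,b\}$. Integrating over $t\ge0$,
$$\int ab\le B',\qquad \operatorname{tr}P=\int(h-b),\qquad N=\int(h-b+k).$$
Since $(h-b)(b-k)\ge0$, we have $hk\le b(h-b+k)$. Multiplying by $k\le a$ gives $hk^2\le ab(h-b+k)$. By Cauchy–Schwarz,
$$N-\operatorname{tr}P=\int k\le\sqrt{B'N/h}.$$
As $\operatorname{tr}P\ge0$, it follows that $\operatorname{tr}P\ge\psi_{B'}(N)\ge\psi_{B'}(\|Z\|_{(h)})$. □

*Proof of Theorem 4.1.* By first-order optimality, $K$ maximizes $\langle\cdot,ZQ\rangle$ over the unit ball. It therefore maps each right singular vector of $ZQ$ with positive singular value to the corresponding left one, and $K^\top$ maps it back. Thus $K^\top ZQ=|ZQ|$ and $K|ZQ|=ZQ$. The same holds for $Q$. This gives (4.1) with $P_K=P_Q=K^\top ZQ$, whose trace is $\langle Z,W\rangle$.

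For $u,v,o$ as in (4.2), put $S_t=I-(1-\cos t)oo^\top$ and
$$K_t=KS_t+\sin t\,uo^\top,\qquad Q_t=QS_t+\sin t\,vo^\top .$$
These factors are feasible, because $K_t^\top K_t\preceq S_t^2+\sin^2t\,oo^\top=I$ and likewise for $Q_t$. Their product is
$$W+t\big(u(Qo)^\top+Kov^\top\big)+t^2\big(uv^\top-Koo^\top Q^\top\big)+O(t^3).$$
The second derivative of $F$ along this curve is nonpositive, which gives (4.2) with $\epsilon=0$. Apply Lemma 4.2. □

## B The averaged update and its stationary points

### B.1 Gaussian smoothing

For $0<s\le1$, let $\mathcal N_s(G)=\mathbb E\|G+s\Xi\|_*$ and $\mathcal T_s=\nabla\mathcal N_s=\mathbb E\operatorname{polar}(G+s\Xi)$. For tuples, $\mathcal N_s$ is summed over blocks. Differentiating the Gaussian density bounds each derivative of $\mathcal T_s$ of fixed order by a polynomial in $D$ and $1/s$.

**Lemma B.1** (Strict convexity)**.** *We have $\nabla^2\mathcal N_s(G)\succeq I/\mathrm{poly}(D,\|G\|,1/s)$.*

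*Proof.* It suffices to treat one $m\times n$ block with $m\ge\max\{n,3\}$. Let $Y=G+s\Xi$, $U=\operatorname{polar}(Y)$, and $\|E\|=1$. Write $A=U^\top E$ in an eigenbasis of $|Y|$, and put $E_\perp=(I-UU^\top)E$. We use the standard formula for the Hessian of the nuclear norm at full rank (Anonymous, 2026, Eq. E.4). Fatou's lemma, applied to the nonnegative second differences, gives
$$\nabla^2\mathcal N_s(G)[E]\ge\mathbb E\Big[\sum_{a<b}\frac{(A_{ab}-A_{ba})^2}{\sigma_a(Y)+\sigma_b(Y)}+\operatorname{tr}\big(E_\perp^\top E_\perp|Y|^{-1}\big)\Big]\ge\mathbb E\frac{\|T\|^2}{4\|Y\|}, \tag{B.1}$$
where $T=EU^\top-UE^\top$.

Let $S$ be the symmetric part of $EU^\top$, so that $\|S\|^2+\|T\|^2/4=1$. For $\Omega=e_ae_b^\top-e_be_a^\top$ with $a<b\le m$, let $\partial_\Omega$ differentiate along $Y\mapsto e^{t\Omega}Y$. Then $\partial_\Omega T=-(S\Omega+\Omega S)+O(\|T\|)$. Diagonalizing $S$ gives
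$$\sum_\Omega\|S\Omega+\Omega S\|^2=2(m-2)\|S\|^2+2(\operatorname{tr}S)^2\ge2\|S\|^2 .$$
Therefore $\sum_\Omega\|\partial_\Omega T\|^2\ge2-\mathrm{poly}(m)\|T\|$.

Rotations preserve Lebesgue measure, and $T$ has bounded derivatives along them. Integration by parts gives
$$\mathbb E\|\partial_\Omega T\|^2=-\mathbb E\big\langle T,\ \partial_\Omega^2T+s^{-2}\langle G,\Omega Y\rangle\,\partial_\Omega T\big\rangle .$$
Hence $2\le\mathrm{poly}(D,\|G\|,1/s)\,\mathbb E[\|T\|(1+\|Y\|)]$. Cauchy–Schwarz now bounds the last term of (B.1) from below. □

Let $R$ be the convex conjugate of $\mathcal N_\delta$, and put $\Phi=f-R$. Jensen's inequality gives $\mathcal N_\delta\ge\|\cdot\|_*$. For a block with $\|X\|_{\rm op}<1$, the supremum defining $R(X)$ is therefore attained, and
$$-\delta\,\mathbb E\|\Xi\|_*\le R(X)\le0,\qquad (1-\|X\|_{\rm op})\|\nabla R(X)\|_*\le\delta\,\mathbb E\|\Xi\|_* . \tag{B.2}$$
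For a $d\times h$ block, $\mathbb E\|\Xi\|_*\le h\sqrt d$. By Lemma B.1, $\nabla R=\mathcal T_\delta^{-1}$ is smooth in the interior of $\mathcal B$.

For $\|G\|\le\Gamma$ and a rank-one $E$ of unit norm, the same lemma gives
$$1\ge\langle\mathcal T_\delta(G+E),E\rangle\ge\langle\mathcal T_\delta(G),E\rangle+4c_0$$
with $c_0\ge c$. Write $\mathcal B_j=(1-jc_0)\mathcal B$. Then $\mathcal T_\delta(\nabla f(x))\in\mathcal B_4$ for every $x\in\mathcal B$. On $\mathcal B_1$, (B.2) and the inverse function theorem give $cI\preceq\nabla^2R\preceq CI$, and bound the derivatives of $R$ through order five by $C$. The averaged drift there satisfies
$$b(x):=\mathcal T_\delta(\nabla f(x))-x=J(x)\nabla\Phi(x),\qquad J=\int_0^1\nabla^2\mathcal N_\delta(\nabla R+t\nabla\Phi)\,dt, \tag{B.3}$$
with $cI\preceq J\preceq CI$.

### B.2 Approximate second-order points

For $K\in\mathbb R^{d\times h}$ with $\|K\|_{\rm op}<1$, define the symmetric matrix $P(K)$ by
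$$o^\top P(K)o=\nabla^2R(K)[uo^\top],\qquad u\in\ker K^\top,\ \|u\|=1 .$$
Since $R$ is orthogonally invariant, this does not depend on $u$ and depends on $K$ only through $|K|$. The map $K\mapsto|K|$ is $\sqrt2$-Lipschitz (Araki & Yamagami, 1981). Evaluating at $\binom{|K|}{0}$ and $u=e_d$ shows that $P$ is $C$-Lipschitz on $\mathcal B_1$.

**Lemma B.2** (Multipliers)**.** *If $d\ge3h$, then $\nabla R(K)=KP(K)$ and $\operatorname{tr}\big(P(K)(I-K^\top K)\big)\le12\delta h\sqrt d$.*

*Proof.* Invariance under reflection in $u$ gives $u^\top\nabla R(K)=0$. For $w\perp u$ and $\Omega=uw^\top-wu^\top$, differentiate $\nabla R(e^{t\Omega}K)=e^{t\Omega}\nabla R(K)$ at zero and pair with $uo^\top$. This gives $w^\top KP(K)o=w^\top\nabla R(K)o$, which proves the identity.

For the bound, assume $K$ is diagonal with entries $k_j\ge0$. The maps that multiply entry $(i,j)$ by $s_is_j$, for $s\in\{\pm1\}^d$, fix $K$ and preserve $R$. The character $s_ds_j$ occurs only at $e_de_j^\top$, so this matrix is an eigenvector of $\nabla^2R(K)$. Thus $P(K)=\operatorname{diag}(P_j)$, and $G=\nabla R(K)$ is diagonal with entries $g_j=k_jP_j$. Moreover, $1/P_j=\nabla^2\mathcal N_\delta(G)[e_de_j^\top]$.

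Let $Y=G+\delta\Xi$, $U=\operatorname{polar}(Y)$, and $\omega=1-(UU^\top)_{dd}\in[0,1]$. The last $d-h$ rows of $Y$ are exchangeable, so $\mathbb E\omega\ge1-h/(d-h)\ge1/2$. By (B.1) and Cauchy–Schwarz,
$$\frac1{P_j}\ge\mathbb E\frac\omega{\|Ye_j\|}\ge\frac{(\mathbb E\omega)^2}{\mathbb E\|Ye_j\|}\ge\frac1{4(g_j+\delta\sqrt d)} .$$
Since $K=\mathbb EU$, we also have $\langle G,K\rangle=\mathbb E\|Y\|_*-\delta\,\mathbb E\langle\Xi,U\rangle\ge\|G\|_*-\delta h\sqrt d$. Therefore
$$\sum_jP_j(1-k_j^2)\le8\sum_jg_j(1-k_j)+4\delta h\sqrt d\le12\delta h\sqrt d .\qquad□$$

**Lemma B.3** (Approximate stationarity)**.** *If $x\in\mathcal B_2$, $\|\nabla\Phi(x)\|\le\epsilon$, and $\nabla^2\Phi(x)\preceq\epsilon I$, then every head satisfies*
$$\langle Z,W\rangle\ge\psi_B(\|Z\|_{(h)})-12\delta h\sqrt d-C\epsilon^{1/4}.$$

*Proof.* We may assume $\epsilon\le c$, since otherwise the claim follows by enlarging $C$. With $P_K=P(K)$ and $P_Q=P(Q)$, both equations in (4.1) hold up to error $\epsilon$. We first make them exact.

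Take an SVD $P_K^{1/2}P_Q^{1/2}=O_1SO_2^\top$ and set $T=P_K^{-1/2}O_1S^{1/2}$. Then $T^\top P_KT=T^{-1}P_QT^{-\top}=S\succeq cI$, and $\|T^{\pm1}\|\le C$. Let $k_j,q_j$ be the columns of $KT^{-\top}$ and $QT$. They satisfy
$$\Big\|\Big(\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}-S_{jj}I\Big)\binom{k_j}{q_j}\Big\|\le C\epsilon .$$
The block matrix has eigenvectors $(u_i,\pm v_i)$ with eigenvalues $\pm\sigma_i(Z)$, where $u_i,v_i$ come from a full SVD of $Z$.

Sort the numbers $\sigma_i(Z)$ and $S_{jj}$ together, and split the list at every gap larger than $\sqrt\epsilon$. Replace each number by the largest one in its cluster, obtaining $\hat Z$ and $\hat S$. Project $(k_j,q_j)$ onto the span of those $(u_i,v_i)$ for which $\sigma_i(Z)$ lies in the cluster of $S_{jj}$. All discarded eigenvalues are more than $\sqrt\epsilon$ from $S_{jj}$, so this moves the vector by at most $C\sqrt\epsilon$. Undoing $T$ gives factors $\hat K,\hat Q$ in $\mathcal B_1$. Together with
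$$\hat P_K=T^{-\top}\hat ST^{-1},\qquad\hat P_Q=T\hat ST^\top,$$
they satisfy (4.1) exactly for $\hat Z$. Each hatted quantity is within $C\sqrt\epsilon$ of the original.

Now take unit vectors $u\in\ker\hat K^\top$, $v\in\ker\hat Q^\top$, and $o$. Testing $\nabla^2\Phi(x)$ on $(uo^\top,vo^\top)$ gives
$$2u^\top Zv-\nabla^2R(K)[uo^\top]-\nabla^2R(Q)[vo^\top]\le\mathcal H[u(Qo)^\top+Kov^\top]+2\epsilon .$$
Both $\nabla^2R$ and $P$ are Lipschitz. Hence $\nabla^2R(K)[uo^\top]$ is within $C\sqrt\epsilon$ of $o^\top P(\hat K)o$, and so of $o^\top\hat P_Ko$. The same holds for $Q$. Thus the hatted quantities satisfy (4.2) with error $C\sqrt\epsilon$, and Lemma 4.2 gives
$$\tfrac12\operatorname{tr}(P_K+P_Q)\ge\psi_B(\|Z\|_{(h)})-C\epsilon^{1/4}.$$
Finally, $\langle Z,W\rangle$ is within $C\epsilon$ of both $\operatorname{tr}(K^\top KP_K)$ and $\operatorname{tr}(Q^\top QP_Q)$. Lemma B.2 completes the proof. □

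## C Proof of Theorems 5.1 and 5.2 and Proposition 5.3

### C.1 Removing the momentum

Write $Y_{n+1}=g_n+N_{n+1}$, where
$$g_n=(1-\beta)\sum_{i\le n}\beta^{n-i}\nabla f(x_i),\qquad N_{n+1}=\beta N_n+s_1\Xi_{n+1},\qquad s_k=\delta\sqrt{1-\beta^{2k}},$$
and $N_0=0$. The iterates stay in $\mathcal B$ and move by at most $C\eta$ per step. Hence $\|g_n-\nabla f(x_n)\|$ and $\|g_{n+1}-g_n\|$ are at most $C(\eta+\beta^n)$. Define
$$u(G,N)=\sum_{k\ge1}\big[\mathcal T_{s_k}(G+\beta^kN)-\mathcal T_\delta(G)\big].$$
Since $\mathcal T_\delta(G)=\mathbb E\,\mathcal T_{s_k}(G+\beta^k\delta\Xi)$ and $s_k\ge s_1\ge c$, both $u$ and its $G$-derivative are bounded by $C(1+\|N\|)$.

Let $\mathbb E_n$ condition on $\Xi_1,\dots,\Xi_n$, and put $\mathcal T_0=\operatorname{polar}$. For $k\ge0$,
$$\mathbb E_n\mathcal T_{s_k}(G+\beta^kN_{n+1})=\mathcal T_{s_{k+1}}(G+\beta^{k+1}N_n).$$
Summing over $k$ shows that
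$$\xi_{n+1}=\operatorname{polar}(Y_{n+1})-\mathcal T_\delta(g_n)+u(g_n,N_{n+1})-u(g_n,N_n)$$
satisfies $\mathbb E_n\xi_{n+1}=0$. The corrected iterate $y_n=x_n+\eta u(g_n,N_n)$ therefore obeys
$$y_{n+1}=y_n+\eta\big(b(x_n)+\xi_{n+1}+e_{n+1}\big),\qquad\|\xi_{n+1}\|_{L^p}\le C,\quad\|e_{n+1}\|_{L^p}\le C(\eta+\beta^n), \tag{C.1}$$
for each fixed $p$.

**The noise is nondegenerate.** Regard $\xi$ and $\Xi$ as vectors. Gaussian integration by parts gives
$$\mathbb E_n\big[\xi_{n+1}\Xi_{n+1}^\top\big]=s_1\sum_{k\ge1}\beta^{k-1}\nabla^2\mathcal N_{s_k}(g_n+\beta^kN_n)\succeq s_1\nabla^2\mathcal N_{s_1}(g_n+\beta N_n).$$
By Cauchy–Schwarz and Lemma B.1,
$$\mathbb E_n\big[\xi_{n+1}\xi_{n+1}^\top\big]\succeq c_\epsilon I\quad\text{on }\{\|N_n\|\le\sqrt D/\epsilon\}, \tag{C.2}$$
where $1/c_\epsilon$ is polynomial in $C$ and $1/\epsilon$. This event has probability at least $1-\epsilon$.

**The iterates avoid the boundary.** Let $n_0=\lceil\eta^{-1}\log(1/\eta)\rceil$ and $\eta\le1-\beta$. Unroll (C.1) with contraction factor $1-\eta$. The terms $\mathcal T_\delta(\nabla f(x_i))$ sum to a point of $\mathcal B_4$. The martingale part has $L^4$ norm at most $C\sqrt\eta$ by Burkholder's inequality. For $n\ge n_0$, the remaining terms have $L^4$ norm at most $C\eta$. Hence the event $\mathcal G_n=\{y_n\in\mathcal B_3\}$ satisfies
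$$\mathbb P(\mathcal G_n^c)\le C\eta^2\qquad(n\ge n_0). \tag{C.3}$$

### C.2 A Lyapunov function that detects saddles

Below, $C_A$ may also depend polynomially on $A$ and $1/\epsilon$. The constants $C$ and $c$ do not.

**Lemma C.1.** *For $A\ge1$ and $\epsilon\in(0,1)$, there is $V:\mathbb R^D\to[-C,C]$ whose first three derivatives are bounded by $C_A$, with the following properties on $\mathcal B_3$. Writing $z=\|\nabla\Phi\|$,*
$$\langle\nabla V,b\rangle\ge z^2,\qquad\|\nabla V\|\le C_Az,\qquad\nabla^2V\succeq\Theta-(C+C_Az)I .$$
*Here $\Theta(x)\succeq0$, and $\operatorname{tr}\Theta\ge c\epsilon^2A$ wherever $\lambda_{\max}(\nabla^2\Phi)\ge\epsilon$.*

*Proof.* On $\mathcal B_1$, set $\zeta=J^{1/2}\nabla\Phi$ and $H=J^{1/2}\nabla^2\Phi\,J^{1/2}$. Then $b=J^{1/2}\zeta$, and the Jacobian of $\zeta$ is $HJ^{-1/2}+O(Cz)$. If $J\succeq c_1I$ and $\lambda_{\max}(\nabla^2\Phi)\ge\epsilon$, then $\lambda_{\max}(H)\ge c_1\epsilon$.

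Rescale a fixed smooth step to a nondecreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $A$ on $[c_1\epsilon,\infty)$. The first three derivatives of $x\mapsto\chi(H(x))$ are bounded by $C_A$. To see this, cut off $\chi$ outside $[-C,C]$ and differentiate its Fourier representation. Put $q=\zeta^\top\chi(H)\zeta\ge\|\zeta\|^2$. Because $\chi=1$ on the negative axis,
$$\langle\nabla q,b\rangle=2\zeta^\top H\chi(H)\zeta+O(C_A\|\zeta\|^3)\ge-C\|\zeta\|^2-C_A\|\zeta\|^3 .$$
With this value of $C_A$, choose $\kappa=1/(C_A+A)$ and set $U=2\kappa\sqrt{\kappa^2+q}$. Then $0\le U\le C$, and $\nabla U=w\nabla q$ with
$$w=\frac\kappa{\sqrt{\kappa^2+q}}\le\min\{1,\kappa/\|\zeta\|\}.$$
It follows that $\langle\nabla U,b\rangle\ge-C\|\zeta\|^2$. Since $\langle\nabla\Phi,b\rangle=\|\zeta\|^2$, the function $V=C'\Phi+U$ has the first property for some $C'\le C$.

After enlarging $C_A$, we have $\|\nabla q\|\le C_Az$ and $|w-1|\le C_Az$. This gives the second property and
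$$\nabla^2U=\Theta+O(C_Az),\qquad\Theta=2J^{-1/2}H^2\chi(H)J^{-1/2}.$$
The Hessian and trace bounds follow. Finally, multiply $V$ by a smooth cutoff that equals one on $\mathcal B_2$ and is supported in $\mathcal B_1$. Mollifying an indicator gives such a cutoff with derivatives bounded by $C$. □

### C.3 Completing the proofs

*Proof of Theorem 5.1.* Let $n\ge n_0$, so that $\beta^n\le\eta$. On $\mathcal G_n$, (C.1) reads
$$y_{n+1}-y_n=\eta\big(b(y_n)+\xi\big)+\eta^2\tilde e,$$
where $\xi=\xi_{n+1}$, and $\varrho=1+\|\xi\|+\|\tilde e\|$ satisfies $\mathbb E[1_{\mathcal G_n}\varrho^4]\le C$. Taylor's formula at $y_n$, Lemma C.1, and $\|b\|\le Cz$ give
$$V(y_{n+1})-V(y_n)\ge\eta z^2+\eta\langle\nabla V,\xi\rangle+\tfrac12\eta^2\xi^\top\Theta\xi-C\eta^2\varrho^2-C_A\big(\eta^2z\varrho^2+\eta^3\varrho^3\big).$$
Bound $C_A\eta^2z\varrho^2$ by $\frac12\eta z^2+C_A^2\eta^3\varrho^4$. The martingale term has mean zero. By (C.3) and $|V|\le C$, the event $\mathcal G_n^c$ costs at most $C\eta^2$ in expectation. Telescoping over an interval $\mathcal I$ with $|\mathcal I|\ge\epsilon\eta^{-2}$ gives, for $\eta\le C_A^{-2}$,
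$$\frac1{|\mathcal I|}\sum_{n\in\mathcal I,\ n\ge n_0}\mathbb E\Big[1_{\mathcal G_n}\Big(\frac{z(y_n)^2}\eta+\xi_{n+1}^\top\Theta(y_n)\xi_{n+1}\Big)\Big]\le\frac C\epsilon. \tag{C.4}$$

The right side does not depend on $A$. Draw $n$ uniformly from $\mathcal I$, and restrict to $n\ge n_0$, $\mathcal G_n$, and the event in (C.2). By (C.4), $z(y_n)>\epsilon$ has probability at most $C\eta/\epsilon^3$. Likewise, $\lambda_{\max}(\nabla^2\Phi(y_n))\ge\epsilon$ has probability at most $C/(c_\epsilon\epsilon^3A)$.

Choose $A$ polynomially large and then $\eta$ polynomially small. The restrictions we imposed fail with probability at most $2\epsilon$, and $\mathbb E\|x_n-y_n\|\le C\eta$. So with probability at least $1-5\epsilon$, the point $x_n$ satisfies the hypotheses of Lemma B.3 with $2\epsilon$. Running the argument with $c\epsilon^4$ in place of $\epsilon$ proves the theorem. □

*Proof of Theorem 5.2.* Assumption 3.1 holds with $\Gamma$ polynomial in $d$ and $\Lambda$. Let $\epsilon'\le1/4$, and let $\mathcal I$ consist of the $\lceil\epsilon'\eta^{-2}\rceil$ indices just before $n$. For small $\eta$ they all exceed $n_0$. Theorem 5.1 and (3.1) give
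$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\mathbb Ef(x_i)\ge\psi_\Lambda(\gamma_h)-12\varsigma h\sqrt d-C\epsilon' .$$
Let $\bar\Phi$ be $\Phi$ times the cutoff above. Since $\langle\nabla\Phi,b\rangle\ge0$, Taylor's formula and (C.3) give $\mathbb E\bar\Phi(y_{i+1})\ge\mathbb E\bar\Phi(y_i)-C\eta^2$ for $i\ge n_0$. By (B.2) and (C.3),
$$-C\eta\le\mathbb E\bar\Phi(y_i)-\mathbb Ef(x_i)\le2\varsigma h\sqrt d+C\eta .$$
Therefore $\mathbb Ef(x_n)\ge\psi_\Lambda(\gamma_h)-14\varsigma h\sqrt d-C(\epsilon'+\eta)$. Take $\epsilon',\eta\le c\epsilon$ and apply the last inequality in (3.1). The final claim uses $\gamma_h\le1$ and $W_n\in\mathcal C_h$. □

*Proof of Proposition 5.3.* The inverse of $\mathcal T$ is the gradient of $R(X)=-\delta\operatorname{tr}(I-X^\top X)^{1/2}$, which is analytic with positive-definite Hessian in the open ball. Every trajectory enters a compact subset of the interior of $\mathcal B$ and stays there. As in (B.3), it satisfies $x'=J\nabla\Phi$ with $\Phi=f-R$ and $J$ uniformly positive definite. The Łojasiewicz gradient inequality then gives finite length, and hence convergence to a critical point.

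At a critical point, the linearization $J\nabla^2\Phi$ has a positive eigenvalue whenever $\nabla^2\Phi$ does. By the center-stable manifold theorem and a countable cover, trajectories converging to such points start in a null set (Lee et al., 2019). Every other limit satisfies (4.1) and (4.2) with $\epsilon=0$, $P_K=\delta(I-K^\top K)^{-1/2}$, and the analogous $P_Q$. Since $\operatorname{tr}(P_K(I-K^\top K))\le\delta h$, and likewise for $Q$, Lemma 4.2 gives the claim. □

## D Proof of Theorem 6.1: sharpness

**Sign families.** Let $a,b\in\mathbb R^d$ be nonnegative, of norm at most one, and supported on $2h$ coordinates. Put $z_i=a_ib_i$. Take a multiset of $O(h^2)$ sign vectors $s$ that is four-wise independent on these coordinates (Alon et al., 1986), and define
$$\Delta_s=(s\odot a)(s\odot b)^\top .$$
These comparisons have mean $\operatorname{diag}(z)$. At a coordinate projection $\Pi_I$, they all have margin $\sum_{j\in I}z_j$. Thus $\gamma_h$ is the sum of the $h$ largest $z_i$, and it is attained at rank $h$.

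**Lemma D.1.** *Let $|I|=h$, and suppose that*
$$z_i^2<\tfrac14z_j^2+\tfrac\Lambda2z_ja_i^2b_j^2\qquad(i\notin I,\ j\in I). \tag{D.1}$$
*Then $\Pi_I$ is a strict local maximizer of $F_\Lambda$, and of $m$, among contractions of rank at most $h$.*

*Proof.* Condition (D.1) forces $z_j>0$ on $I$. Write $W=\Pi_I+E$. For $j\in I$, the bound $\|We_j\|\le1$ gives $\|Ee_j\|^2\le-2E_{jj}$, and the same holds for $E^\top$. The Schur complement of $W_{II}$ vanishes by the rank constraint. Hence the block of $E$ on $I^c\times I^c$ is $O(\|E\|^2)$, and
$$E_{ii}=\sum_{j\in I}E_{ij}E_{ji}+O(\|E\|^3)\qquad(i\notin I).$$
By the cumulant expansion and four-wise independence,
$$F_\Lambda(W)-F_\Lambda(\Pi_I)=\sum_iz_iE_{ii}-\frac\Lambda2\sum_{i<j}(a_ib_jE_{ij}+a_jb_iE_{ji})^2+O(\|E\|^3).$$
Substitute $E_{jj}\le-\frac14(\|Ee_j\|^2+\|E^\top e_j\|^2)$ for $j\in I$. The block $I\times I$ contributes a negative-definite form. Each pair $(X,Y)=(E_{ij},E_{ji})$ with $i\notin I$ and $j\in I$ contributes
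$$z_iXY-\tfrac14z_j(X^2+Y^2)-\tfrac\Lambda2(a_ib_jX+a_jb_iY)^2 .$$
This is negative for nonzero $(X,Y)$ with $XY\le0$. When $XY>0$, drop $a_jb_iY$ from the square; the resulting form is negative definite by (D.1). So $F_\Lambda$ has a strict local maximum at $\Pi_I$. So does $m$, because $m\le F_\Lambda$ with equality at $\Pi_I$. □

**Parts (i) and (ii).** For $1\le k\le h$ and $\theta\in(0,1)$, use three disjoint groups of coordinates.

| Group | Size | $a_i$ | $b_i$ | $z_i$ |
|---|---|---|---|---|
| $I_0$ | $h-k$ | $1/\sqrt{3h}$ | $1/\sqrt{3h}$ | $1/(3h)$ |
| $I_1$ | $k$ | $\theta\sqrt{3k}/(8h)$ | $1/\sqrt{3k}$ | $\theta/(8h)$ |
| $J$ | $k$ | $1/\sqrt{3k}$ | $\sqrt{3k}/(8h)$ | $1/(8h)$ |

Both vectors have norm at most one. The optimum uses $I_0\cup J$, and $\gamma_h\ge1/8$. For $I=I_0\cup I_1$, condition (D.1) holds whenever $k^2\le\frac49\theta\Lambda h$. The factor pairs with product $\Pi_I$ then form a trap, with margin deficit $k(1-\theta)/(8h)$.

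For (i), take $\theta=1/2$ and $k=\min\{h,\lfloor\sqrt{\Lambda h}/3\rfloor\}$, so that $k\ge\min\{h,\sqrt{\Lambda h}/6\}$. For (ii), take $k=h$ and $\theta=3h/\Lambda$.

**Part (iii).** Use one copy of $e_1e_1^\top$ and $M-1$ copies of $e_2e_1^\top$. The margins $(w_1,w_2)$ range over the unit disk, so $\gamma_h=1/\sqrt2$. The global maximizers of $f$ form a trap. At each of them, $(w_1,w_2)$ is a unit vector parallel to the gradient, so
$$w_2/w_1=(M-1)e^{-\Lambda(w_2-w_1)} .$$
If $w_2\ge2w_1$, then $w_1\le1/\sqrt5\le\gamma_h-1/4$. Otherwise $w_2-w_1\ge\Lambda^{-1}\log\frac{M-1}2$, and $w_1\le\gamma_h-(w_2-w_1)/2$.

**Persistence.** Let $f^*$ be the value on the trap. Shrink the given neighborhood to a compact one, $\mathcal U$, such that $f\le f^*-5\epsilon$ on its relative boundary for some $\epsilon>0$. By (B.2), $f\le\Phi\le f+\epsilon$ for small $\varsigma$. Pick $\bar x\in\mathcal U$ in the interior of $\mathcal B$ with $f(\bar x)\ge f^*-\epsilon$. Pick $r<1$ such that the interior of $r\mathcal B$ contains $\bar x$ and $\mathcal B_4$. By Sard's theorem, $\Phi$ has a regular value $\phi\in(f^*-3\epsilon,f^*-2\epsilon)$.

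The compact set $\mathcal V=\{x\in\mathcal U\cap r\mathcal B:\Phi(x)\ge\phi\}$ has $\bar x$ in its interior and avoids the boundary of $\mathcal U$. The flow $x'=b(x)$ preserves $\mathcal V$ and maps it into its interior at time one. The field $b$ is Lipschitz on $\mathcal B$. By (C.1), Burkholder's maximal inequality, and Grönwall's inequality, any $\lceil1/\eta\rceil$ consecutive iterates follow this flow within a fixed tolerance, except with probability $O(\eta^{p/2})$ for every $p\ge2$. Take $p>2q$ and apply a union bound. □

## E Proof of Theorem 6.2: failure without weight decay

Constants in this appendix may depend on the data and on a logit scale $\Lambda_2$ fixed below, but not on $\alpha$. We use two results of Anonymous (2026, Section 4 and Lemma 5.1) for a fixed matrix $Z_0$.

- Along every solution of the inclusion (6.1) with $Z\equiv Z_0$, the matrix $G=\operatorname{sym}(K^\top Z_0Q)$ satisfies $G'=|Z_0Q|+|Z_0^\top K|-2G\succeq0$.
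- Suppose $\sigma_h(Z_0)>\sigma_{h+1}(Z_0)$. Let $r=\|Z_0\|_{(h)}-\langle Z_0,W\rangle$, and let $\mathcal O\subset\mathcal B$ be the orbit of factor pairs on which $r=0$. Then $\operatorname{dist}(x,\mathcal O)^2\le Cr$ on $\mathcal B$. Near $\mathcal O$, the dissipation $\|Z_0Q\|_*+\|Z_0^\top K\|_*-2\langle Z_0,W\rangle$ is at least $cr$.

**The data.** Take the family in the table with $k=h$ and $I=I_1=\{1,\dots,h\}$. Add a second sign family of the same size, with $a=b$, $z_i=3/(4h)$ on $I$, and $z_i=1/(4h)$ on $J$. The two families have margins $(1/8,1/4)$ at $\Pi_J$ and $(\theta/8,3/4)$ at $\Pi_I$. The mean of the first family is the certificate in part (a).

By Lemma D.1 for the first family, $m$ has a strict local maximum at $\Pi_I$. Choose $\epsilon,\epsilon'>0$ such that $m\le\theta/8-3\epsilon'$ for feasible products with $\|W-\Pi_I\|=\epsilon$. Take $\epsilon$ small enough that $m(W/\|W\|_{\rm op})\le2\theta\gamma_h$ inside this sphere. Put $\Lambda_2=\log M/\epsilon'$.

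**Large scales.** The function $F_\Lambda-\Lambda^{-1}\log M$ lies between $m-\Lambda^{-1}\log M$ and $m$. It is nondecreasing along (6.1): it increases with $\Lambda$, and $\langle Z,W'\rangle\ge0$ because both factors move toward maximizing directions. Suppose that, when $\Lambda(t)=\Lambda_2$, the product is inside the sphere and $m(W)\ge\theta/8-\epsilon'$. Then it never reaches the sphere afterward. It therefore suffices to bring $W$ arbitrarily close to $\Pi_I$ at that time.

**Zero scale.** At $\Lambda=0$, the gradient is a positive multiple of $Z_0=\Pi_I+\rho\Pi_J$ with $\rho\le1/2$. Consider any solution with $Z\equiv Z_0$ that starts at $(0,Q_0)$. The expression for $G'$ is positive definite at $t=0$, so $G(t)\succ0$ for all $t>0$. Thus $P_K=|Z_0Q|$ and $P_Q=|Z_0^\top K|$ are invertible for $t>0$.

Write $K_I,Q_I$ for the rows in $I$. The block $W_{II}=K_IQ_I^\top$ starts at zero and satisfies
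$$W_{II}'=Q_IP_K^{-1}Q_I^\top+K_IP_Q^{-1}K_I^\top-2W_{II},$$
so it is symmetric. Since $Q$ is a contraction and $\rho\le1/2$,
$$P_K^{-1}\succeq I_h+\tfrac12(I_h-P_K^2)\succeq I_h+\tfrac38(I_h-Q_I^\top Q_I),$$
and similarly for $P_Q$. Consequently,
$$W_{II}'\succeq(K_I-Q_I)(K_I-Q_I)^\top+\tfrac38Q_I(I_h-Q_I^\top Q_I)Q_I^\top+\tfrac38K_I(I_h-K_I^\top K_I)K_I^\top .$$
The right side is positive semidefinite, and it is positive definite at $t=0$. As velocities are bounded, $W_{II}(t)\succeq\mu I_h$ for $t\ge1$, where $\mu>0$ depends only on $Q_0$. All singular values of $K_I$ and $Q_I$ are then at least $\mu$. Taking traces gives
$$(h-\operatorname{tr}W_{II})'\le-\tfrac34\mu^2(h-\operatorname{tr}W_{II})\qquad(t\ge1).$$
So all these solutions approach $\mathcal O=\{x\in\mathcal B:W=\Pi_I\}$ at a uniform rate.

Solutions of (6.1) are uniformly Lipschitz, and the inclusion has convex values and a closed graph. As $\alpha\to0$, their limits on bounded intervals therefore solve the inclusion with $Z\equiv Z_0$. Hence, for each $r_0>0$, there is a time $T$ such that every solution of (6.1) has $r(T)\le r_0$ once $\alpha$ is small enough.

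**Intermediate scales.** On $\mathcal O$, the Gibbs weights are uniform within each family. For every $\Lambda$, the gradient is then diagonal with positive entries on $I$. It follows that the pair of polar directions $S(x,\Lambda)$ equals $x$ on $\mathcal O$, and is smooth in a tube around $\mathcal O$ for $0\le\Lambda\le\Lambda_2$. Thus
$$\|S(x,\Lambda)-S(x,0)\|\le C\Lambda\operatorname{dist}(x,\mathcal O).$$
For $S$ with orthonormal columns and $Y$ of full column rank,
$$\|Y\|_*-\langle Y,S\rangle=\tfrac12\big\|(S-\operatorname{polar}Y)|Y|^{1/2}\big\|^2 .$$
Apply this to $Y=Z_0Q$ and $Y=Z_0^\top K$. Together with the second quoted result, it gives $r'\le-cr+C\Lambda^2r$ in the tube.

The integral of $\Lambda(t)^2$ up to the time when $\Lambda=\Lambda_2$ is at most $\Lambda_2^2/4$, whatever the value of $\alpha$. So $r(t)\le r_0e^{C\Lambda_2^2/4}$ from time $T$ until then, as long as the trajectory remains in the tube. For small $r_0$, this bound prevents an exit and places $W$ as close to $\Pi_I$ as required. □
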